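# A SHORT PROOF OF LOCAL STRONG HOMOGENEITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nikolova proved that the zero differences of a regularized least-squares estimate persist under small changes of the data when the potential function (PF) is nonsmooth at zero. Her theorem assumes that the first-order inequalities at these differences are strict, and that the problem with these differences fixed at zero has strict local minimizers which are continuous at the given data. We derive the theorem from one algebraic identity and one passage to the limit. No derivative is taken and no lemma is needed. The same lines cover PFs with a finite slope, an infinite slope, or a jump at zero. We also give a short proof of her companion result for twice differentiable PFs: if the $N\times M$ observation matrix has rank $N$, the data producing a minimizer with more than $M-N$ zero differences form a negligible set.

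**Key words.** nonsmooth regularization, least squares, local minimizers, perturbation analysis, sparsity

**AMS subject classifications.** 49J52, 49K40, 90C31, 94A12

## 1. Introduction.

Consider the estimation of a signal $x\in\mathbb R^M$ from noisy linear measurements $y\in\mathbb R^N$ by local minimization of

$$\mathcal E_y(x)=\|\tilde Ax-y\|^2+\beta\sum_{k\in\mathcal S^\circ}\varphi(g_k^Tx). \tag{1.1}$$

Here $\beta>0$, $\mathcal S^\circ\subseteq\mathcal S=\{1,\dots,M\}$, the vectors $g_k$ are linearly independent, and $\varphi:\mathbb R\to\mathbb R$ is a *potential function* (PF). The numbers $g_k^Tx$ are called *differences*. Familiar PFs that are nonsmooth at zero are $|s|$, $|s|^{1/2}$, and the function equal to $0$ at the origin and to $1$ elsewhere.

The main result of Nikolova [8, Theorems 6.1 and 6.2] concerns such PFs. It says that the set of zero differences of a strict local minimizer stays the same over a ball of data. Two assumptions are made: strict first-order inequalities, and the existence of strict local minimizers of a restricted problem that are continuous at the given data. *Our aim is to prove this result, under its original assumptions or weaker ones, directly from the definition of a strict local minimum.* This is done in Theorem 4.1.

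We compare a point with its projection onto the subspace where the relevant differences vanish. That comparison is not new. It is implicit in the splitting [8, (5.2)–(5.3)]. Fan and Li [2] carry it out through the signs of partial derivatives, and Huang, Horowitz, and Ma [4] by expanding the squares for the PFs $|s|^p$, $0<p<1$. The closest argument, and the simplest earlier one known to us, is that of Fan and Lv [3, Theorem 1] (see also [7]). It uses the mean value theorem and applies to fixed data and to PFs that are concave and continuously differentiable on the positive half-line. Growth away from an active manifold is also central to partial smoothness [5] and identifiability [6]. Nikolova later treated more general objective functions in [9], and the $\ell_0$ penalty in [10].

Our simplification is to *factor* the increment between the point and its projection exactly, keeping the data as a variable. A single limit then replaces both the sufficient condition for a minimum and the perturbation analysis. The regularity of $\varphi$ plays no role.

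**Organization of the paper.** Section 2 fixes the notation. Section 3 treats smooth PFs and is independent of what follows. The main theorem is proved in section 4. Section 5 compares the proof with earlier ones, and section 6 concludes.

## 2. Minimizers and their zero differences.

### 2.1. The objective function in terms of differences.

As in [8], complete the $g_k$ to a basis of $\mathbb R^M$ and use $t_k=g_k^Tx$ as coordinates. Then (1.1) takes the form

$$\mathcal F_y(t)=\|At-y\|^2+\beta\Phi(t),\qquad \Phi(t)=\sum_{k\in\mathcal S^\circ}\varphi(t_k), \tag{2.1}$$

for a matrix $A\in\mathbb R^{N\times M}$ with columns $a_1,\dots,a_M$. The theorems of [8] are stated for $\mathcal F_y$, and so are ours. Norms are Euclidean, and $B(y;\xi)$ is the open ball with center $y$ and radius $\xi$.

### 2.2. Strong homogeneity.

The following terminology comes from [8].

DEFINITION 2.1. *The* set of strong homogeneity *of $t\in\mathbb R^M$ is $\mathcal J(t)=\{k\in\mathcal S^\circ:t_k=0\}$.*

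DEFINITION 2.2. *A map $\mathcal T$ from an open subset of $\mathbb R^N$ to $\mathbb R^M$ is a* minimizer function *if $\mathcal T(y')$ is a strict local minimizer of $\mathcal F_{y'}$ for each $y'$ in that subset. It is* locally strongly homogeneous *at $y$ if $\mathcal J(\mathcal T(y'))$ is the same nonempty set for all $y'$ near $y$.*

For $J\subseteq\mathcal S^\circ$ we write

$$K_J=\{t\in\mathbb R^M:\ t_k=0\text{ for all }k\in J\}.$$

## 3. Estimation with a smooth PF.

The next statement contains [8, Theorem 3.1], where $\mathcal T$ is assumed differentiable. We solve the stationarity equation for the data. This is done for the quadratic PF in [8, section 3.2], and related measure arguments appear in [1].

THEOREM 3.1. *Let $\varphi$ be twice differentiable on $\mathbb R$, and let $\operatorname{Rank}A=N$.*

(i) *The set of all $y'$ for which $\mathcal F_{y'}$ has a stationary point $t$ with $\#\mathcal J(t)>M-N$ has Lebesgue measure zero.*

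(ii) *Let $\mathcal T$ be a minimizer function, continuous near $y$, and suppose $\hat J=\mathcal J(\mathcal T(y))$ has more than $M-N$ elements. Then for all small $\eta>0$ the set*

$$\mathcal N_{\hat J}=\{y'\in\overline{B(y;\eta)}:\ \mathcal J(\mathcal T(y'))=\hat J\}$$

*is closed and has measure zero.*

*Proof.* Multiplying the equation $2A^T(At-y')+\beta\nabla\Phi(t)=0$ by $\frac12(AA^T)^{-1}A$ gives

$$y'=\mathcal H(t):=At+\tfrac\beta2(AA^T)^{-1}A\nabla\Phi(t).$$

So the set in (i) lies in finitely many images $\mathcal H(K_J)$, where $\mathcal H$ is differentiable and $d:=\dim K_J<N$.

Such images have measure zero by a standard covering argument (cf. [11, Lemma 7.25]), which we recall. Let $E_n$ consist of those $t\in K_J$ with $\|t\|\le n$ for which $\|\mathcal H(u)-\mathcal H(t)\|\le n\|u-t\|$ whenever $\|u-t\|\le1/n$. By differentiability, $K_J=\bigcup_nE_n$. For $\varepsilon\le 1/n$, cover $E_n$ by $O(\varepsilon^{-d})$ balls of radius $\varepsilon$ centered in $E_n$. Their images lie in balls of radius $n\varepsilon$, whose total volume $O(\varepsilon^{N-d})$ tends to zero with $\varepsilon$. This proves (i).

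For small $\eta$, the entries of $\mathcal T$ indexed by $\mathcal S^\circ\setminus\hat J$ do not vanish on $\overline{B(y;\eta)}$. Hence $\mathcal N_{\hat J}=\overline{B(y;\eta)}\cap\mathcal T^{-1}(K_{\hat J})$, which is closed. It has measure zero by (i). ∎

*Remark.* The proof in [8] passes from a closed set of positive measure to an open cell inside it. This inference fails in general, as Cantor sets of positive measure show. The proof above does not need it.

## 4. Strong homogeneity with a nonsmooth PF.

### 4.1. The slope at zero.

The hypotheses on $\varphi$ in [8] are (H1) together with one of (H2) and (H3):

- (H1) $\varphi$ is even, vanishes at $0$, and is twice differentiable away from $0$.
- (H2) $\varphi$ is continuous, and $\varphi'_+(0)=\lim_{s\downarrow0}\varphi(s)/s$ exists in $]0,+\infty]$.
- (H3) $\varphi$ is discontinuous at $0$, and $\varphi(s)\ge\gamma$ for some $\gamma>0$ and all small $s\ne0$.

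We use only $\varphi(0)=0$ and the number

$$\sigma:=\liminf_{s\to0}\frac{\varphi(s)}{|s|}. \tag{4.1}$$

Under (H1) and (H2), $\sigma=\varphi'_+(0)$. Under (H3), $\sigma=+\infty$.

### 4.2. The main theorem.

THEOREM 4.1. *Let $\varphi:\mathbb R\to\mathbb R$ satisfy $\varphi(0)=0$. Let $y\in\mathbb R^N$ and $\hat t\in\mathbb R^M$, with $\hat J=\mathcal J(\hat t)$ nonempty, and put $K=K_{\hat J}$. Suppose that*

(a) *$2|a_k^T(y-A\hat t)|<\beta\sigma$ for every $k\in\hat J$;*

(b) *there is a map $\mathcal T$ from a neighborhood of $y$ into $K$, continuous at $y$ and with $\mathcal T(y)=\hat t$, such that each $\mathcal T(y')$ is a strict local minimizer of the restriction of $\mathcal F_{y'}$ to $K$.*

*Then there is $\xi>0$ such that, for all $y'\in B(y;\xi)$, the point $\mathcal T(y')$ is a strict local minimizer of $\mathcal F_{y'}$ on $\mathbb R^M$ and $\mathcal J(\mathcal T(y'))=\hat J$.*

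*Proof.* Let $P$ be the orthogonal projection onto $K$, so that $At-APt=\sum_{k\in\hat J}t_ka_k$. The formula $\|p\|^2-\|q\|^2=(p-q)^T(p+q)$ gives

$$\mathcal F_{y'}(t)-\mathcal F_{y'}(Pt)=\sum_{k\in\hat J}\Big[\beta\varphi(t_k)-t_k\,a_k^T(2y'-At-APt)\Big]. \tag{4.2}$$

As $(t,y')\to(\hat t,y)$, each $t_k$ in this sum tends to $0$, and the factor multiplying it tends to $2a_k^T(y-A\hat t)$. By (a) and (4.1), there are therefore open neighborhoods $V$ of $\hat t$ and $U$ of $y$ such that, on $V\times U$,

$$|a_k^T(2y'-At-APt)|<\beta\,\frac{\varphi(t_k)}{|t_k|}\qquad\text{whenever }k\in\hat J\text{ and }t_k\ne0.$$

Thus on $V\times U$ the sum (4.2) is positive unless $t=Pt$.

By continuity at $y$, choose $B(y;\xi)\subseteq U$ on which $\mathcal T$ takes values in $V$ and its entries indexed by $\mathcal S^\circ\setminus\hat J$ stay nonzero. Let $y'\in B(y;\xi)$. Since $\mathcal T(y')\in K$, we have $\mathcal J(\mathcal T(y'))=\hat J$. If $t$ is close enough to $\mathcal T(y')$, then $t\in V$ and $Pt$ is at least as close to $\mathcal T(y')$. So (4.2) and (b) give

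$$\mathcal F_{y'}(t)\ \ge\ \mathcal F_{y'}(Pt)\ \ge\ \mathcal F_{y'}(\mathcal T(y')),$$

with equality throughout only if $t=Pt=\mathcal T(y')$. ∎

### 4.3. Recovering the original statements.

Only the notation has to be matched. The restricted objective function $\mathcal F^{\hat J}_y$ of [8] is the restriction of $\mathcal F_y$ to $K$, written in the coordinates outside $\hat J$. Assumption (b) of [8, Theorem 6.1] provides a minimizer function for it that is continuous at $y$ and passes through the corresponding part of $\hat t$. Padding this function with zeros gives our (b). When $\hat J=\mathcal S$, that assumption is void, and our (b) holds with $K=\{0\}$ and $\mathcal T\equiv0$.

- If $\varphi$ satisfies (H1) and (H2) with $\varphi'_+(0)$ finite, then our (a) is assumption (a) of [8, Theorem 6.1]. We obtain that theorem.
- If $\varphi$ satisfies (H1) and either (H2) with $\varphi'_+(0)=+\infty$ or (H3), then $\sigma=+\infty$ and (a) holds automatically. We obtain [8, Theorem 6.2].

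In both cases $\mathcal T$ is a minimizer function on $B(y;\xi)$, continuous and locally strongly homogeneous at $y$, with $\mathcal T(y)=\hat t$. As in [8], there is no condition on the rank of $A$, no convexity, and no second-order condition.

*Remark.* With $y'$ held at $y$, the same proof shows that a strict local minimizer on $K$ which satisfies (a) is a strict local minimizer on $\mathbb R^M$. So the sufficient conditions [8, Theorems 5.2 and 5.3] come out as by-products.

*Remark.* The positivity of (4.2) does not use (b). Take for $V$ a ball centered at $\hat t$, small enough that $\mathcal J(t)\subseteq\hat J$ on $V$. Then $P(V)\subseteq V$. Hence, under (a) alone, any point that minimizes $\mathcal F_{y'}$ over $V$, with $y'\in U$, has $\hat J$ as its set of strong homogeneity.

## 5. Relation to earlier proofs.

### 5.1. Steps that are no longer needed.

The proof in [8] has three stages. A linear lower bound on $\varphi$ is obtained by integrating $\varphi'$. Sufficient conditions for a strict minimum are then proved for three types of PF in turn, with cross terms bounded through the largest eigenvalue of $A^TA$. Finally, a second series of estimates shows that these conditions survive a change of data. In (4.2), the quadratic term, the cross terms, and the change of data all sit in one affine factor, of which only continuity is used.

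The argument of [3] evaluates $\mathcal F_y(t)-\mathcal F_y(Pt)$ by the mean value theorem and bounds $\varphi'$ from below at the intermediate point. That bound, like the sign argument of [2], requires control of $\varphi'$ near zero which (H1) and (H2) do not supply. To reach Theorem 4.1 this way, one must remove that requirement, allow a jump at zero, and add a perturbation step. The identity (4.2) takes the place of the mean value step and makes these three additions unnecessary.

The general result [6, Corollary 2.8] transfers strict minimality from an identifiable set to the whole space, at a point of zero slope. It rests on Ekeland's variational principle, and its hypotheses would have to be checked at each $\mathcal T(y')$. Moreover, $K$ need not be identifiable.

### 5.2. Example.

The obstacles just mentioned do occur under the hypotheses of [8]. Let

$$\varphi(s)=|s|+\tfrac12s^2\sin(1/|s|),\qquad\varphi(0)=0.$$

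This PF satisfies (H1) and (H2) with $\varphi'_+(0)=1$. For $s>0$,

$$\varphi'(s)=1+s\sin(1/s)-\tfrac12\cos(1/s)\ \ge\ \tfrac12-\tfrac1\pi>0.$$

So $\varphi$ is increasing on $[0,\infty[$, but $\varphi'$ has no limit at zero.

Take $M=N=1$, $\mathcal S^\circ=\{1\}$, $A=\beta=1$, $y=3/8$, and $\hat t=0$. Then $K=\{0\}$ and (a) reads $3/4<1$. By Theorem 4.1, zero is a strict local minimizer for all data near $y$. On the other hand, for $s>0$,

$$\mathcal F_y'(s)=2s+\tfrac14+s\sin(1/s)-\tfrac12\cos(1/s).$$

For every $n\ge2$, this is negative at $s=1/(2n\pi)$ and positive at $s=1/((2n-1)\pi)$. Hence $\mathcal F_y'$ has no fixed sign to the right of zero, and $\mathcal F_y$ has local minimizers outside $K$ that converge to $\hat t$. In particular, $K$ is not identifiable in the sense of [6, Definition 2.3]. The arguments of [2, 3, 6] therefore do not apply to this $\mathcal F_y$ without modification.

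## 6. Conclusion.

Under the strict inequalities (a), setting the differences indexed by $\hat J$ to zero strictly lowers the objective function unless they are zero already. This holds for all signals near $\hat t$ and all data near $y$, and it can be read off the identity (4.2). Nikolova's theorem follows, because a strict local minimizer of the restricted problem in that region is then a strict local minimizer of the full one. The only features of the PF involved are its value and its lower slope at zero.

## REFERENCES

[1] S. Durand and M. Nikolova, *Stability of the minimizers of least squares with a non-convex regularization. Part I: Local behavior*, Appl. Math. Optim., 53 (2006), pp. 185–208.

[2] J. Fan and R. Li, *Variable selection via nonconcave penalized likelihood and its oracle properties*, J. Amer. Statist. Assoc., 96 (2001), pp. 1348–1360.

[3] J. Fan and J. Lv, *Nonconcave penalized likelihood with NP-dimensionality*, IEEE Trans. Inform. Theory, 57 (2011), pp. 5467–5484; arXiv:0910.1119.

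[4] J. Huang, J. L. Horowitz, and S. Ma, *Asymptotic properties of bridge estimators in sparse high-dimensional regression models*, Ann. Statist., 36 (2008), pp. 587–613.

[5] A. S. Lewis, *Active sets, nonsmoothness, and sensitivity*, SIAM J. Optim., 13 (2002), pp. 702–725.

[6] A. S. Lewis and T. Tian, *Identifiability, the KL property in metric spaces, and subgradient curves*, arXiv:2205.02868, 2022.

[7] J. Lv and Y. Fan, *A unified approach to model selection and sparse recovery using regularized least squares*, Ann. Statist., 37 (2009), pp. 3498–3528.

[8] M. Nikolova, *Local strong homogeneity of a regularized estimator*, SIAM J. Appl. Math., 61 (2000), pp. 633–658.

[9] M. Nikolova, *Weakly constrained minimization: Application to the estimation of images and signals involving constant regions*, J. Math. Imaging Vision, 21 (2004), pp. 155–175.

[10] M. Nikolova, *Description of the minimizers of least squares regularized with $\ell_0$-norm. Uniqueness of the global minimizer*, SIAM J. Imaging Sci., 6 (2013), pp. 904–937.

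[11] W. Rudin, *Real and Complex Analysis*, 3rd ed., McGraw-Hill, New York, 1987.
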